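\documentclass[10pt,english]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thrm}{Theorem}
\newtheorem{lemm}{Lemma}
\theoremstyle{definition}
\newtheorem{deffn}{Definition}
\newtheorem{assump}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\Reg}{\mathbf{Reg}}
\onecolumn

\begin{document}
\title{Minimax Regret of Continuous-Time Linear-Quadratic Systems with Low-Rank Input Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work determines how much a low-rank input matrix helps in learning to control a continuous-time stochastic linear system. For well-conditioned plants with $p$ states, $q$ inputs, and input rank at most $r$, we show that the minimax expected regret at time $T$ is of the order
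\[
\min\big\{rT,\sqrt{\Psi T}\big\},\qquad \Psi=r^2p+rq^2+rq\sqrt{rp\log(eq/r)} .
\]
The lower and upper bounds match up to absolute constants for all $p,q,r$, and for all $T$ above an absolute constant. In particular, no policy can remove the logarithm. The rate is attained by a certainty equivalent policy that does not know $T$ and explores by a noisy power iteration. We also find the minimax error of estimating a low-rank matrix from its responses to adaptive inputs of bounded energy. Inputs that are drawn in advance lose a factor of up to $q/r$ in that problem.
\end{abstract}

\section{Introduction}
Many plants have far more actuators than independent ways of being actuated, so that their input matrices have low rank. When the dynamics are unknown, one expects this structure to make learning cheaper. We quantify the saving for linear stochastic differential equations with quadratic costs.

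For such systems with $p$ states and $q$ inputs, Faradonbeh~\cite{far22} gives the almost sure regret bound $\mathcal{O}((p+q)^2\sqrt{T}\log T)$ for randomized certainty equivalence. That paper interprets the bound as linear in the number of parameters, and asks for guarantees in high dimensions under low-rank dynamics. An expected regret of $\mathcal{O}(\sqrt T)$ was obtained later~\cite{zhou25}. In \emph{discrete time}, square-root lower bounds are available~\cite{sf20,cassel20,ziemann22}, and for unstructured systems the optimal rate is $q\sqrt{pT}$ up to logarithms, attained by isotropic exploration~\cite{sf20}. Recent works separate logarithmic from square-root regret in structured families~\cite{liu26}, and find exact local minimax thresholds for a scalar state driven by many inputs~\cite{jia26}. Low rank is exploited in episodic problems where the number of inputs is comparable to the rank~\cite{wang20}, in mirror descent adaptation laws~\cite{boveiri26}, and in active identification~\cite{wagenmaker24}. However, to our knowledge, the joint dependence of the optimal regret on the rank and the two dimensions is not known in either time setting.

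The main difficulty is that an input matrix $B$ can be measured from \emph{one side} only. To learn its column space cheaply, a policy must concentrate the inputs on its row space. To learn the row space cheaply, it must know in which directions of the state to look for a response, that is, the column space. At the outset neither is known, and every experiment is charged to the regret.

This work establishes that the minimax regret is of the order $\min\{rT,\sqrt{\Psi T}\}$, where
\begin{equation}\label{PsiEq}
\Psi=r^2p+rq^2+rq\sqrt{rpL},\qquad L=\log (eq/r).
\end{equation}
The first term is incurred even if the row space of $B$ is revealed, and the second even if the column space is revealed. The third is the price of knowing neither. For example, when $r=1$ and $p=q^2$, the optimal regret for large $T$ is of the order $q(\log q)^{1/4}\sqrt T$, while the unstructured rate is $q^2\sqrt T$. The lower bound covers all non-anticipating policies, even when the state matrix is known. The upper bound holds when the state matrix is unknown and has no low-rank structure.

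Our techniques build on several earlier ones. Bounding the exploration energy by the regret is the approach of~\cite{sf20,cassel20}. Lower bounds that track the correlation between adaptive queries and a hidden vector appear in~\cite{ser18,kacham23,rajaraman24}, and we pass from rank one to rank $r$ through a determinant and a covering argument, in the spirit of~\cite{ser18}. The new step is Lemma~\ref{OverlapLem}, which integrates out the left factor of $B$ and compares the right factor with its sum with an independent copy. For the upper bound, steering inputs toward the estimated row space is proposed in~\cite{wagenmaker24}. Our iteration is a noisy power method~\cite{hardt14}, analyzed by oversampling as in~\cite{hmt11} and combined with a Riccati perturbation bound as in~\cite{mania19}. Here the new step is to let a single noisy measurement stand in for $B^\top$ in all iterations, and to analyze this without any spectral gap.

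Section~\ref{ProblemSec} formulates the problem. Section~\ref{AlgoSec} describes the policy, and Section~\ref{AnalysisSec} states the bounds. All proofs are in the appendices.

\section{Problem Formulation: Control and Estimation under a Rank Constraint}\label{ProblemSec}
We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants only. The state $x_t\in\R^p$ and the input $u_t\in\R^q$ satisfy
\begin{equation}\label{DynEq}
\diff x_t=(Ax_t+Bu_t)\diff t+\diff W_t,\qquad x_0=0,
\end{equation}
where $W$ is a standard Brownian motion and $A,B$ are unknown. The running cost is $\|x_t\|^2+\|u_t\|^2$. A policy is a progressively measurable function of the state path and of an independent random seed. We require that, for each plant considered, \eqref{DynEq} has a solution along which $u$ is locally square integrable.

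To isolate the effect of the dimensions, the conditioning of the plant needs to be fixed. Let $1\le r\le\min\{p,q\}$.
\begin{assump}\label{ClassAssump}
The matrix $A$ belongs to $\mathcal{A}=\{A: A+A^\top\preceq-2I,\ \|A\|\le2\}$. Further, $\|B\|\le1$ and $\rank B\le r$.
\end{assump}
The rank constraint is placed on $B$ for two reasons. In continuous time, stabilizability forces $[A,B]$ to have rank $p$, by the Hautus test at zero. Moreover, our lower bound holds for the known matrix $A=-I$, so a rank constraint on $A+I$ would not change the rate.

The optimal feedback for the average cost is $u^\star_t=K_{A,B}\,x^\star_t$, where $K_{A,B}=-B^\top P$ and $P$ is the positive definite solution of
\begin{equation}\label{RiccEq}
A^\top P+PA-PBB^\top P+I=0 .
\end{equation}
As in~\cite{far22}, the regret is
\[
\Reg(T)=\int_0^T\left(\|x_t\|^2+\|u_t\|^2-\|x_t^\star\|^2-\|u_t^\star\|^2\right)\diff t .
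\]
We study its expectation in the worst case over Assumption~\ref{ClassAssump}. This criterion differs from the almost sure asymptotics of~\cite{far22} in that no constant may depend on the plant.

The statistical core of the problem is the following experiment.
\begin{deffn}\label{DesignDef}
A \emph{design of energy} $\En$ on $[0,T]$ is a progressively measurable function $u$ of a seed and a path $y$, with $\int_0^T\|u_t\|^2\diff t\le\En$ on every path. The observations follow
\begin{equation}\label{ProbeEq}
\diff y_t=Bu_t\diff t+\diff W_t .
\end{equation}
The design is \emph{non-adaptive} if $u$ depends on the seed only. We write $\F_t$ for the information in the seed and $\{y_s\}_{s\le t}$, and $V_t=\int_0^tu_su_s^\top\diff s$.
\end{deffn}
By Girsanov's theorem~\cite{ks91}, for every $B$ the law of $y$ given the seed is well defined, and its density with respect to the Wiener measure is
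\begin{equation}\label{LikEq}
\exp\Big(\int_0^T(Bu_t)^\top\diff y_t-\tfrac12\tr (BV_TB^\top)\Big).
\end{equation}

\section{Certainty Equivalence with Power Iteration: Algorithm and Intuition}\label{AlgoSec}
We first explain how to estimate $B$ in \eqref{ProbeEq}. Let $U\in\R^{q\times k}$ have orthonormal columns. Apply each column of $U/(\sigma\sqrt\epsilon)$ for $\epsilon$ units of time, and multiply the increment of $y$ by $\sigma/\sqrt\epsilon$. The result is $BU+\sigma N$, where $N$ is a fresh matrix of independent standard Gaussians. We call this \emph{measuring $U$ at noise level $\sigma$}. It uses energy $k/\sigma^2$ regardless of $\epsilon$, so any finite sequence of measurements fits in an arbitrarily short interval.

Algorithm~\ref{algo1} begins with an isotropic measurement $\widetilde B$. This matrix may be far too noisy to reveal the singular vectors of $B$. Its role is to substitute for the unavailable multiplication by $B^\top$ in a power iteration.

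\begin{algorithm}[H]
\caption{Estimating $B$ with Energy $\En$}\label{algo1}
\begin{algorithmic}[1]
\State Let $m=4r$, $J=\lceil\log_2(q/r)\rceil$, $\sigma_0^2=3q/\En$, $\sigma_1^2=3Jm/\En$, and $\sigma_2^2=3m/\En$
\State Measure $I_q$ at noise level $\sigma_0$ to get $\widetilde B$. If $m>\min\{p,q\}$, return $\widehat B=\widetilde B$
\State Let $U_0$ be an orthonormal basis for the range of a standard Gaussian $q\times m$ matrix
\For{$j=1,\dots,J$}
\State Measure $U_{j-1}$ at noise level $\sigma_1$ to get $Y_j$
\State Let $U_j\in\R^{q\times m}$ be an orthonormal basis for the range of $\widetilde B^\top Y_j$
\EndFor
\State Measure $U_J$ at noise level $\sigma_2$ to get $Y$, and return $\widehat B=YU_J^\top$
\end{algorithmic}
\end{algorithm}

An informal calculation explains the third term of \eqref{PsiEq}. Let $B=gh^\top$ for unit vectors $g,h$, and call the squared cosine between two vectors their overlap. If an input of energy $\En/J$ has a small overlap $a$ with $h$, the response has overlap about $a\En/(Jp)$ with $g$. Multiplication by $\widetilde B^\top$ turns this into an overlap about $a\En^2/(Jpq^2)$ with $h$. The initial overlap is $1/q$, so $J\asymp\log q$ doublings are needed, and they take place once $\En\gtrsim q\sqrt{p\log q}$. Measuring a new $\widetilde B$ in each iteration would cost another factor of $\sqrt{\log q}$.

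Algorithm~\ref{algo2} places this estimator in an episodic certainty equivalent policy. Each episode has an idle period for estimating $A$, a short probe for estimating $B$, and a feedback period. The probe is so short that the drift $Ax_t$ has almost no effect on it.

\begin{algorithm}[H]
\caption{Certainty Equivalent Policy for Input Rank $r$}\label{algo2}
\begin{algorithmic}[1]
\State Let $\tau_n=2^{n+2}\Psi/r^2$, $\ell_n=\sqrt{p\tau_n}$, and $\En_n=\sqrt{\Psi\tau_n}$. Apply $u_t=0$ until $\tau_0$
\For{$n=0,1,\dots$}
\State Apply $u_t=0$ on $\mathcal{I}_n=[\tau_n,\tau_n+\ell_n)$, and let
\[
A_n\in\arg\min_{A'\in\mathcal A}\Big\|\int_{\mathcal I_n}\diff x_t\,x_t^\top-A'\int_{\mathcal I_n}x_tx_t^\top\diff t\Big\|
\]
\State In the next $1/\tau_n$ units of time, run Algorithm~\ref{algo1} with energy $\En_n$, using $x$ in place of $y$
\State Obtain $B_n$ by clipping the singular values of its output at $1$
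\State Apply $u_t=K_{A_n,B_n}\,x_t$ until $\tau_{n+1}$
\EndFor
\end{algorithmic}
\end{algorithm}

Since $\Psi\ge r^2p$, we have $\tau_n\ge4p$ and $2p\le\ell_n\le\tau_n/2$. So the three periods fit in the episode.

\section{Performance Analysis: Matching Regret Bounds}\label{AnalysisSec}
The first result limits what any policy can achieve.
\begin{thrm}\label{LowerThm}
There is an absolute constant $T_0$ with the following property. For all $p,q,r$, all $T\ge T_0$, and every policy, there is a plant with $A=-I$ that satisfies Assumption~\ref{ClassAssump} and
\[
\E\,\Reg(T)\gtrsim\min\big\{rT,\sqrt{\Psi T}\big\}.
\]
\end{thrm}
As usual for minimax bounds, the hard plant depends on $T$. A single policy matches the bound at all times.
\begin{thrm}\label{UpperThm}
Under Assumption~\ref{ClassAssump}, Algorithm~\ref{algo2} satisfies $\E\,\Reg(T)\lesssim\min\{rT,\sqrt{\Psi T}\}$ for all $T>0$.
\end{thrm}

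Thus, until a time of the order $\Psi/r^2$, no policy improves on zero input by more than a constant factor in the worst case. After that time, three special cases describe the rate.

Without a rank constraint, $r=\min\{p,q\}$ and $\Psi\asymp pq^2$. This gives the continuous-time counterpart of the rate in~\cite{sf20}, free of logarithms.

If $p\asymp q\asymp d$, the regret is $d\sqrt{rT}$. So the optimal counterpart of the factor $d^2\log T$ in~\cite{far22} is $d^{3/2}$ at full rank and $d$ at rank one.

Finally, the third term of $\Psi$ is the largest precisely when $1/L\le q^2/(rp)\le L$. At $q^2=rp$, the regret is $q\sqrt{rT}\,L^{1/4}$.

Both theorems rest on the solution of the estimation problem.
\begin{thrm}\label{EstThm}
For all $p,q,r$ and $\En>0$, we have
\[
\inf\ \sup_{\rank B\le r}\E\|\widehat B-B\|_F^2\asymp\frac{\Psi}{\En},
\]
where the infimum is over designs of energy $\En$ and estimators $\widehat B$. The risk of Algorithm~\ref{algo1} is at most $48\Psi/\En$. Over non-adaptive designs, the infimum is of the order $rq(p+q)/\En$.
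\end{thrm}
The non-adaptive risk is the number of parameters times the noise variance $q/\En$. When $rp\ge q^2L$, adaptation improves it by a factor of the order $q/r$. At full rank, it improves only the constant.

\section{Concluding Remarks and Future Work}
We determined the order of the minimax regret for well-conditioned continuous-time linear-quadratic systems with low-rank input matrices. It consists of a cost for each singular subspace of the input matrix, and a cost for finding the two together. The last one contributes the fourth root of a logarithm.

The analysis fixes the cost and noise matrices and assumes a stable open loop. The sharp dependence on these quantities, including the cost of stabilization, remains to be found. The upper bound also uses short probes of large amplitude, and it is natural to ask how amplitude limits change the rate. Other directions are adaptation to an unknown rank, and the analogous question for sparse matrices.

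\appendices
\section*{Outline of the Appendices}
The first three appendices prove the three theorems, and the last one states and proves the lemmas. We use the following standard facts~\cite{hmt11,vershynin12}, in which $N$ is a $k\times l$ standard Gaussian matrix with $k\ge l$.
\begin{itemize}
\item[(F1)] If $k\ge l+2$, then $\E(N^\top N)^{-1}=I_l/(k-l-1)$.
\item[(F2)] We have $\E\|N\|\le\sqrt k+\sqrt l$. With probability at least $1-2e^{-t^2/2}$, all singular values of $N$ are within $\sqrt l+t$ of $\sqrt k$.
\item[(F3)] There is a set of at most $9^p$ unit vectors in $\R^p$ over which $\|M\|\le2\max_{v,w}v^\top Mw$, for all $M\in\R^{p\times p}$.
\end{itemize}

\section{Proof of Theorem~\ref{LowerThm}}
Let $\En_\star\asymp\Psi/r$, $B_0$, $\Lambda$, and $\nu_t$ be as in Lemma~\ref{PriorLem}. For a small absolute constant $c_1$, set
\[
\delta^2=c_1\min\Big\{1,\sqrt{\En_\star/(rT)}\Big\},\qquad b=800\,\delta\le1,\qquad \mathcal B=\{B:\rank B\le r,\ \|B\|\le b\}.
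\]
Let $A=-I$ and $T\ge4$. We may assume that $\E\int_0^T\|u_t\|^2\diff t<\infty$ for all $B\in\mathcal B$, since otherwise the regret is infinite.

\emph{Step 1: An expression for the regret.} Write $x_t=\xi_t+\eta_t$, where
\[
\xi_t=\int_0^te^{s-t}\diff W_s,\qquad \eta_t=\int_0^te^{s-t}Bu_s\diff s .
\]
The conditional mean of $\xi_t$ at time $s\le t$ is $e^{s-t}\xi_s$. So, with $\omega_t=(1-e^{-2(T-t)})/2$, Fubini's theorem gives $\E\int_0^T\xi_t^\top\eta_t\diff t=\E\int_0^T\omega_t\xi_t^\top Bu_t\diff t$. Completing the square, the expected cost equals
\[
\mathcal D_B(u)=\E\int_0^T\left(\|u_t+\omega_tB^\top\xi_t\|^2+\|\eta_t\|^2\right)\diff t
\]
plus a term that does not depend on the policy. Hence, $\E\,\Reg(T)=\mathcal D_B(u)-\mathcal D_B(u^\star)$.

\emph{Step 2: The optimal feedback.} Let $B\in\mathcal B$. By Lemma~\ref{RiccLem}, $\|P\|\le1/2$ and $\E x_t^\star x_t^{\star\top}\preceq I$. So \eqref{RiccEq} gives $\|P-I/2\|\le b^2/8$, and Young's convolution inequality gives $\E\int_0^T\|\eta^\star_t\|^2\diff t\le b^2\,\E\int_0^T\|u_t^\star\|^2\diff t\le rb^4T/4$. Further,
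\[
u^\star_t+\omega_tB^\top\xi_t=-B^\top(P-I/2)x^\star_t-\tfrac12B^\top\eta_t^\star-\tfrac12e^{-2(T-t)}B^\top\xi_t .
\]
The expected integrals of the squared norms of these three terms are at most $rb^6T/64$, $rb^6T/16$, and $rb^2/32$. Therefore,
\begin{equation}\label{OptDEq}
\mathcal D_B(u^\star)\le rb^2(1+b^2T).
\end{equation}

\emph{Step 3: An arbitrary policy.} Let $\overline{\mathcal D}=\sup_{B\in\mathcal B}\mathcal D_B(u)$. We show that, for all sufficiently small $c_1$,
\begin{equation}\label{AnyDEq}
\overline{\mathcal D}\ge c_2\,r\delta^2T,
\end{equation}
where $c_2\in(0,1)$ is an absolute constant that does not depend on $c_1$. We may assume that $\overline{\mathcal D}\le r\delta^2T$. Then, for $B\in\mathcal B$,
\begin{equation}\label{EnergyEq}
\E\int_0^T\|u_t\|^2\diff t\le2\overline{\mathcal D}+rb^2T/4\le rb^2T .
\end{equation}

The process $y_t=x_t+\int_0^tx_s\diff s$ satisfies \eqref{ProbeEq} and generates the same filtration as $x$. Switch the input off when its energy reaches $\En_\star/\delta^2$, and in that case say that the budget is exhausted. This defines a design. By Girsanov's theorem, it has the same law as the original policy up to the switching time. Run it with $B=\delta B_0$, so that $\delta u$ is a design of energy $\En_\star$ for $B_0$. Also, draw $t$ independently and uniformly from $[1,T-1]$.

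By Lemma~\ref{PriorLem}, the vector $Z=u_t+\omega_tB^\top x_t$ is conditionally Gaussian given $t,\mathcal G,\F_t$, and its conditional second moment is at least $\omega_t^2\delta^2\nu_t\,x_t^\top\Lambda x_t$. Every Gaussian vector satisfies $\E\|Z\|^4\le3(\E\|Z\|^2)^2$. So, by the Paley--Zygmund inequality, $\|Z\|^2$ is at least half of its conditional mean with conditional probability at least $1/12$. Since $\omega_t\ge0.4$ and $\PP(\nu_t\ge r/16)\ge1/2$, we obtain
\begin{equation}\label{PZEq}
\PP\Big(\|Z\|^2\ge\frac{r\delta^2}{200}\,x_t^\top\Lambda x_t\Big)\ge\frac1{24}.
\end{equation}

Next, for a small absolute constant $\kappa$ and all sufficiently small $c_1$, each of the following events has probability at most $1/200$.
\begin{enumerate}
\item $B\notin\mathcal B$. This follows from $\E\|B_0\|\le4$.
\item $B\in\mathcal B$ and the budget is exhausted by time $T$. By \eqref{EnergyEq}, the probability is at most $rb^2T\delta^2/\En_\star\le800^2c_1^2$.
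\item $\xi_t^\top\Lambda\xi_t<4\kappa$. Given $t$, the vector $\xi_t$ is isotropic Gaussian with coordinate variance at least $0.4$. For a standard Gaussian $\zeta$, Markov's inequality and $\tr\Lambda=1$ give $\PP(\zeta^\top\Lambda\zeta\le\epsilon)\le e^{1/2}\det(I+\Lambda/\epsilon)^{-1/2}\le\sqrt{e\epsilon}$. This fixes $\kappa$.
\item $B\in\mathcal B$, the budget is not exhausted, and $\eta_t^\top\Lambda\eta_t>\kappa$. Since $\|\Lambda\|\le1/r$ and the density of $t$ is at most $2/T$, the probability is at most $2\overline{\mathcal D}/(\kappa rT)\le2c_1/\kappa$.
\end{enumerate}
Outside these events, $x_t^\top\Lambda x_t\ge\kappa$. So \eqref{PZEq} shows that, with probability at least $1/50$, we have $B\in\mathcal B$, the budget is not exhausted, and $\|Z\|^2\ge\kappa r\delta^2/200$. On this event, $\|Z\|^2$ is at most twice the integrand of $\mathcal D_B(u)$. Thus, $4\overline{\mathcal D}/T\ge10^{-4}\kappa r\delta^2$, which proves \eqref{AnyDEq}.

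Finally, \eqref{OptDEq} and \eqref{AnyDEq} yield
\[
\sup_{B\in\mathcal B}\E\,\Reg(T)\ge r\delta^2T\left(c_2-800^2/T-800^4c_1\right)\ge c_2r\delta^2T/2,
\]
once $T_0$ is large and $c_1$ is small. Since $r\delta^2T=c_1\min\{rT,\sqrt{r\En_\star T}\}$, the proof is complete.

\section{Proof of Theorem~\ref{UpperThm}}
Let $K=K_{A,B}$. By Lemma~\ref{RiccLem}, $\|K\|\le1/2$ and $\Sigma_t^\star=\E x_t^\star x_t^{\star\top}\preceq I$. Also, $\|K\|_F^2\le r/4$.

First, let $T\le\tau_0$, so that $u=0$. The matrix $\Delta_t=\E x_tx_t^\top-\Sigma^\star_t$ starts from zero and satisfies
\[
\dot\Delta_t=A\Delta_t+\Delta_tA^\top-\left(BK\Sigma_t^\star+\Sigma_t^\star K^\top B^\top\right).
\]
The last term has nuclear norm at most $r$, and $\|e^{At}\|\le e^{-t}$. So $\tr\Delta_t\le r/2$, and $\E\,\Reg(T)\le rT/2\le\sqrt{\Psi T}$.

Now let $T>\tau_0$, so that $p\le\sqrt{\Psi T}\le rT$. Apply Ito's formula to $x_t^\top Px_t$ under both policies and use \eqref{RiccEq}, to get
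\begin{equation}\label{RegIdEq}
\E\,\Reg(T)=\E\int_0^T\|u_t-Kx_t\|^2\diff t+\E\left[x_T^{\star\top}Px_T^\star-x_T^\top Px_T\right].
\end{equation}
The last term is at most $p/2$.

Suppose that a gain $K'$ with $\|K'\|\le1/2$ is chosen at time $s$ and used for $\ell$ units of time. By Lemma~\ref{RiccLem}, given the past at time $s$, the state $x_{s+t}$ has covariance at most $I$ and a mean of norm at most $e^{-t/2}\|x_s\|$. So Lemma~\ref{MomentLem} gives
\begin{equation}\label{PieceEq}
\E\int_s^{s+\ell}\|(K'-K)x_t\|^2\diff t\le\ell\,\E\|K'-K\|_F^2+\E\|x_s\|^2\lesssim\ell\,\E\|K'-K\|_F^2+p .
\end{equation}
Hence, $[0,\tau_0]$ contributes $\mathcal O(r\tau_0+p)$ to the integral in \eqref{RegIdEq}, which is $\mathcal O(\sqrt{\Psi\tau_0})$. The idle period of episode $n$ contributes $\mathcal O(r\ell_n+p)$, and its probe contributes $\mathcal O(\En_n+p)$. Both are $\mathcal O(\sqrt{\Psi\tau_n})$. All constants here are absolute.

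For the feedback period, we need the error of $B_n$. Compare the actual probe with an ideal one that has the same past, and in which the increments of $x$ follow \eqref{ProbeEq}. By Girsanov's theorem and Lemma~\ref{MomentLem}, the relative entropy of the first with respect to the second is $\frac12\E\int\|Ax_t\|^2\diff t\lesssim p/\tau_n$, the integral being over the probe. Clipping is the Frobenius projection onto the unit ball of the operator norm, so it does not increase the error. Moreover, $\rank B_n\le4r$, and so $\|B_n-B\|_F^2\le10r$. Theorem~\ref{EstThm} and Pinsker's inequality now yield
\[
\E\|B_n-B\|_F^2\lesssim\Psi/\En_n+r\sqrt{p/\tau_n}\lesssim\sqrt{\Psi/\tau_n}.
\]
By Lemma~\ref{ALem}, we also have $r\,\E\|A_n-A\|^2\lesssim rp/\ell_n\le\sqrt{\Psi/\tau_n}$. So Lemma~\ref{RiccLem} and \eqref{PieceEq} show that the feedback period contributes $\mathcal O(\sqrt{\Psi\tau_n})$ as well. Summing over the episodes with $\tau_n\le T$ gives $\mathcal O(\sqrt{\Psi T})$.

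\section{Proof of Theorem~\ref{EstThm}}
\emph{Step 1: Lower bounds and non-adaptive designs.} Let $\delta^2=\En_\star/\En$ and $B=\delta B_0$, in the notation of Lemma~\ref{PriorLem}. The conditional variances of the entries of $B_0$ add up to $\nu_T$. So every estimator has Bayes risk at least $\delta^2\E\nu_T\ge r\En_\star/(32\En)\gtrsim\Psi/\En$.

For a non-adaptive design, use case (i) in the proof of Lemma~\ref{PriorLem}, with $H$ drawn uniformly among the matrices with orthonormal columns and then revealed. Take $\delta^2=pq/(2\En)$. The design $\delta u$ has energy $pq/2$ and is independent of $H$, so $\E\tr F_T\le rp/2$. Then $\E\nu_T\ge r-\E\tr F_T/p\ge r/2$, and the risk is at least $rpq/(4\En)$. Together with the previous bound, this gives the order $rq(p+q)/\En$.

Conversely, measure $I_q$ at noise level $\sigma=\sqrt{q/\En}$, and truncate $B+\sigma N$ to rank $r$. The error has rank at most $2r$ and norm at most $2\sigma\|N\|$. So (F2) gives the matching non-adaptive upper bound.

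\emph{Step 2: Preliminaries for Algorithm~\ref{algo1}.} Its three stages use energy $\En/3$ each. If $4r>\min\{p,q\}$, its risk is $3pq^2/\En\le48\Psi/\En$. So assume that $4r\le\min\{p,q\}$, which implies $J\ge2$.

Take a singular value decomposition $B=\sum_{i=1}^rs_ig_ih_i^\top$, allowing zero singular values. Let $G=[g_1,\dots,g_r]$ and $H=[h_1,\dots,h_r]$, and let $H_\perp$ complete $H$ to an orthogonal matrix. Write $\widetilde B=B+\sigma_0N$. Then $N_1=NH$ and $N_2=NH_\perp$ are independent standard Gaussian matrices. The matrix $Z=\widetilde BH$ has rank $r$ almost surely. Let $O$ be an orthonormal basis of its range, let $\Pi=OO^\top$, and define
\[
\rho_i=-\sigma_0Z(Z^\top Z)^{-1}N_1^\top g_i .
\]
Denoting the coordinate vectors of $\R^r$ by $e_i$, we have $Z^\top g_i=s_ie_i+\sigma_0N_1^\top g_i$. Therefore,
\begin{equation}\label{RhoEq}
\Pi\rho_i=\rho_i,\qquad Z^\top(g_i+\rho_i)=s_ie_i .
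\end{equation}
Moreover, $Z^\top Z\succeq\sigma_0^2N_1^\top(I-GG^\top)N_1$, and the right side is independent of $N_1^\top g_i$. So (F1) gives
\begin{equation}\label{RhoNormEq}
\E\|\rho_i\|^2\le\frac r{p-2r-1}\le\frac{4r}p\le1 .
\end{equation}

For $U$ with orthonormal columns, let $\mu_i(U)=\min\{\|v\|^2:H^\top Uv=e_i\}$. The minimizer satisfies $\|Uv-h_i\|^2=\mu_i(U)-1$. Hence,
\begin{equation}\label{ResidEq}
\|B(I-UU^\top)\|_F^2\le\sum_{i=1}^rs_i^2\min\{1,\mu_i(U)-1\}.
\end{equation}
If $\Omega$ is the Gaussian matrix that defines $U_0$, the vector $\Omega(H^\top\Omega)^\dagger e_i$ and (F1) show that
\[
\E\mu_i(U_0)\le1+\frac{q-r}{3r-1}\le\frac qr\le2^J.
\]

\emph{Step 3: One iteration.} Fix $i$ with $s_i>0$. Condition on $N$ and on $U=U_{j-1}$, and write $Y_j=BU+\sigma_1N'$. Let $v_0$ attain $\mu_i(U)$; it is orthogonal to the kernel of $H^\top U$. Let $M\in\R^{m\times3r}$ have orthonormal columns in that kernel. Then $\Gamma=O^\top N'M$ is an $r\times3r$ standard Gaussian matrix, and $\Gamma$, $O^\top N'v_0$, $(I-\Pi)N'$ are independent. We use the kernel directions to cancel the part of the noise that would mix the singular directions. Namely, let
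\[
v=v_0+M\Gamma^\dagger O^\top\left(s_i\rho_i/\sigma_1-N'v_0\right).
\]
This vector depends on $N'$ only through $\Pi N'$, and it satisfies $BUv=s_ig_i$ and $\sigma_1\Pi N'v=s_i\rho_i$. By (F1), $\E(\Gamma\Gamma^\top)^{-1}\preceq I/r$. Thus, with expectations over $N'$,
\[
Y_jv=s_i(g_i+\rho_i)+\sigma_1(I-\Pi)N'v,\qquad \E\|v\|^2\le2\mu_i(U)+\frac{s_i^2\|\rho_i\|^2}{r\sigma_1^2}.
\]
The vector $w=\widetilde B^\top Y_jv/s_i^2$ lies in the range of $U_j$. By \eqref{RhoEq}, $H^\top w=Z^\top Y_jv/s_i^2=e_i$. So $\mu_i(U_j)\le1+\|H_\perp^\top w\|^2$, where $H_\perp^\top w=\sigma_0N_2^\top Y_jv/s_i^2$. Since $(I-\Pi)N'$ is centered and independent of $v$,
\[
\E\|H_\perp^\top w\|^2\le\frac{\sigma_0^2\|N_2^\top(g_i+\rho_i)\|^2}{s_i^2}+\frac{\sigma_0^2\sigma_1^2\|N_2\|_F^2}{s_i^4}\,\E\|v\|^2 .
\]
Consequently, $\bar\mu_j=\E[\mu_i(U_j)\mid N]$ satisfies
\begin{equation}\label{RecEq}
\bar\mu_j\le1+\frac{\alpha_i}{s_i^2}+\frac{\beta^2}{s_i^4}\,\bar\mu_{j-1},
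\end{equation}
where
\[
\alpha_i=\sigma_0^2\Big(\|N_2^\top(g_i+\rho_i)\|^2+\frac{\|N_2\|_F^2\|\rho_i\|^2}r\Big),\qquad \beta=\sqrt2\,\sigma_0\sigma_1\|N_2\|_F .
\]
As $\rho_i$ is independent of $N_2$, \eqref{RhoNormEq} gives $\E\alpha_i\le8q\sigma_0^2=24q^2/\En$. Further, $\E\beta\le\sigma_0\sigma_1\sqrt{2pq}\le9q\sqrt{Jrp}/\En$.

\emph{Step 4: The error.} Condition on $N$. If $s_i^2\le2\beta$, the $i$-th term of \eqref{ResidEq} is at most $2\beta$. Otherwise, $\lambda=\beta^2/s_i^4\le1/4$, and iterating \eqref{RecEq} gives
\[
\bar\mu_J-1\le\frac43\Big(\frac{\alpha_i}{s_i^2}+\lambda\Big)+2^J\lambda^J\le\frac{4\alpha_i}{3s_i^2}+\frac{7\lambda}3 .
\]
Since $s_i^2\lambda\le\beta/2$ in this case, the $i$-th term of \eqref{ResidEq} for $U=U_J$ always has conditional mean at most $2\alpha_i+2\beta$. Adding the noise of the last measurement and using $J\le2L$, we get
\[
\E\|\widehat B-B\|_F^2\le\frac{48rq^2+18rq\sqrt{Jrp}}{\En}+\sigma_2^2pm\le\frac{48\Psi}\En .
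\]

\section{Auxiliary Results}
Lemma~\ref{PriorLem} supplies the prior for the lower bounds. Its main case rests on Lemma~\ref{DetLem}, which shows that many directions of the row space remain poorly excited. That result is deduced from the rank-one estimate in Lemma~\ref{OverlapLem}. The last three lemmas serve the upper bound.

\begin{lemm}\label{PriorLem}
Let $\En_\star=\max\{rp,\ q^2,\ c_0q\sqrt{rpL}\}$, with $c_0$ from Lemma~\ref{DetLem}. There are a random matrix $B_0$ with $\rank B_0\le r$ and $\E\|B_0\|\le4$, a $\sigma$-field $\mathcal G$, and a deterministic $\Lambda\succeq0$ with $\tr\Lambda=1$ and $\|\Lambda\|\le1/r$, such that the following holds. Run any design of energy $\En_\star$ with $B=B_0$, and let $t\le T$. Given $\mathcal G$ and $\F_t$, the matrix $B_0$ is Gaussian, and for all $x\in\R^p$ the conditional covariance of $B_0^\top x$ has trace $\nu_t\,x^\top\Lambda x$. The random scalar $\nu_t$ satisfies $\PP(\nu_t\ge r/16)\ge1/2$.
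\end{lemm}
\begin{proof}
Let $B_0=GH^\top$, with independent $G\in\R^{p\times r}$ and $H\in\R^{q\times r}$. Each factor is either fixed with orthonormal columns, or Gaussian. The latter means independent centered entries of variance $1/p$ for $G$, and $1/q$ for $H$. By (F2), $\E\|B_0\|\le4$. Let $F_t=H^\top V_tH$.

Suppose that $G$ is Gaussian and $\mathcal G=\sigma(H)$. By \eqref{LikEq}, the rows of $G$ are conditionally independent Gaussians with covariance $(pI+F_t)^{-1}$. So the covariance formula holds with
\[
\Lambda=I/p,\qquad \nu_t=\tr\left[H^\top H(I+F_t/p)^{-1}\right].
\]

(i) If $\En_\star=rp$, take $G$ Gaussian and $H$ fixed. Then $\tr F_t\le rp$, and Jensen's inequality gives $\nu_t\ge r/2$.

(ii) If $\En_\star=q^2$, take $G$ fixed, $H$ Gaussian, and $\mathcal G$ trivial. The columns of $H$ are conditionally independent Gaussians with covariance $(qI+V_t)^{-1}$. So the formula holds with $\Lambda=GG^\top/r$ and $\nu_t=r\tr(qI+V_t)^{-1}$. Again, $\nu_t\ge r/2$.

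(iii) Otherwise, take both factors Gaussian. Since $F_t\preceq F_T$, on the event in Lemma~\ref{DetLem} we have $\nu_t\ge\frac14\tr(I+F_T/p)^{-1}\ge r/16$.
\end{proof}

\begin{lemm}\label{DetLem}
There is an absolute constant $c_0\in(0,1/3]$ with the following property. Suppose that $\En=c_0q\sqrt{rpL}$ exceeds $\max\{rp,q^2\}$. Run any design of energy $\En$ with $B=GH^\top$, where both factors are Gaussian as above. Then, with probability at least $1/2$, all singular values of $H$ are at least $1/2$, and at least $r/2$ eigenvalues of $F_T=H^\top V_TH$ are at most $p$.
\end{lemm}
\begin{proof}
The hypothesis gives $\En^2>rpq^2$, so $L>c_0^{-2}\ge9$. It also gives $q^2<c_0^2rpL$. Since $rL\le q$, it follows that $p\ge9rL$ and $\En/q\le p$. Define
\[
\gamma=\frac{\En}{pq^2},\qquad a=\frac{rL}q=Le^{1-L},\qquad\text{so that}\qquad \gamma p\ge1,\qquad\gamma\En=c_0^2rL\le qa .
\]
Let $\mathcal H$ be the event that all singular values of $H$ lie in $[1/2,2]$. As $q/r>e^8$, (F2) gives $\PP(\mathcal H)\ge3/4$.

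We first claim that, for every design of energy $\En$ and every $\F_T$-measurable $\widehat u$ with $\|\widehat u\|\le1$,
\begin{equation}\label{RateEq}
\E\left[\mathbf 1_{\mathcal H}\,\widehat u^\top H(aI+\gamma F_T)^{-1}H^\top\widehat u\right]\le C_2=18C_1+4,
\end{equation}
where $C_1$ is the constant of Lemma~\ref{OverlapLem}.

For a fixed unit vector $v\in\R^r$, write $B=(Gv)(Hv)^\top+G(I-vv^\top)H^\top$. The second term is independent of $(Gv,Hv)$. Conditioning on it, we can apply Lemma~\ref{OverlapLem} with $h=Hv$ and $\theta=4rL\le p$. We do so for every level $f=2^{-j}p$ in $[\En/q,p]$. Since $\En>rp$, there are at most $1+\log_2(q/r)\le2L$ levels. We let $v$ range over the directions of the nonzero points of
\[
\mathcal N=\{w\in q^{-1/2}\mathbb Z^r:\|w\|\le2\}.
\]
The grid cubes centered at these points lie in the ball of radius $3$, so $|\mathcal N|\le(18\pi eq/r)^{r/2}\le e^{rL}$. The union of all exceptional events therefore has probability at most $24Le^{-3rL}\le a$.

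Suppose that $\mathcal H$ holds and no exceptional event occurs, and let $v$ be one of these directions. If $v^\top F_Tv\le p$, some level satisfies $v^\top F_Tv\le f\le2v^\top F_Tv+2\En/q$, and so $(\widehat u^\top Hv)^2\le C_1(2\gamma v^\top F_Tv+6a)$. If $v^\top F_Tv>p$, then $(\widehat u^\top Hv)^2\le4\le4\gamma v^\top F_Tv$. By homogeneity,
\begin{equation}\label{GridEq}
(\widehat u^\top Hw)^2\le6C_1\,w^\top(aI+\gamma F_T)w\qquad\text{for all }w\in\mathcal N .
\end{equation}
Now take any unit vector $v$, and round its coordinates to adjacent grid values, independently and without bias. The result $w$ lies in $\mathcal N$, has mean $v$, and has covariance at most $I/(4q)$. Average \eqref{GridEq} over the rounding. Since $\tr F_T\le4\En$, we get
\[
(\widehat u^\top Hv)^2\le6C_1\Big(v^\top(aI+\gamma F_T)v+\frac{ar+4\gamma\En}{4q}\Big)\le18C_1\,v^\top(aI+\gamma F_T)v .
\]
As $v$ is arbitrary, the quadratic form in \eqref{RateEq} is at most $18C_1$. On the rest of $\mathcal H$, which has probability at most $a$, it is at most $4/a$. This proves \eqref{RateEq}.

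Next, let $\widehat u_t=u_t/\|u_t\|$, with $0/0=0$, and $X_t=\widehat u_t^\top H(aI+\gamma F_t)^{-1}H^\top\widehat u_t$. Let $\varsigma(s)$ be the first time that the energy used reaches $s$. Differentiating the determinant and changing variables, we have
\[
\log\det\Big(I+\frac\gamma aF_T\Big)=\gamma\int_0^TX_t\|u_t\|^2\diff t=\gamma\int_0^{\En}X_{\varsigma(s)}\mathbf 1\{\varsigma(s)\le T\}\,\diff s .
\]
For fixed $s$, apply \eqref{RateEq} to the design switched off at the stopping time $\varsigma(s)$, with $\widehat u=\widehat u_{\varsigma(s)}\mathbf 1\{\varsigma(s)\le T\}$. Switching off does not change the joint law of $H$ and the observations up to $\varsigma(s)$. Hence,
\[
\E\Big[\mathbf 1_{\mathcal H}\log\det\Big(I+\frac\gamma aF_T\Big)\Big]\le C_2\gamma\En=C_2c_0^2rL .
\]
Each eigenvalue of $F_T$ above $p$ contributes at least $\log(1/a)=L-1-\log L\ge L/2$ to the log-determinant. So the probability that $\mathcal H$ holds and more than $r/2$ eigenvalues exceed $p$ is at most $4C_2c_0^2$. Since $C_2$ does not depend on $c_0$, we can choose $c_0$ to make this at most $1/4$.
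\end{proof}

\begin{lemm}\label{OverlapLem}
Let $B=B'+gh^\top$, where $B'$ is a fixed matrix, and $g\sim N(0,I_p/p)$ and $h\sim N(0,I_q/q)$ are independent. Run any design of energy $\En$, and let $\widehat u$ be $\F_T$-measurable with $\|\widehat u\|\le1$. If $\En/q\le f\le p$ and $1\le\theta\le p$, then
\[
\PP\left(h^\top V_Th\le f\ \text{ and }\ (\widehat u^\top h)^2>C_1\Big(\frac{\En f}{pq^2}+\frac\theta q\Big)\right)\le12e^{-\theta},
\]
where $C_1\ge1$ is an absolute constant.
\end{lemm}
\begin{proof}
Put $f_0=4\En/q\le4f$, $D=48^2f_0f/p$, and $\chi=16(D+2\theta)$. It suffices to bound the probability of
\[
\mathcal S=\left\{h^\top V_Th\le f,\ \ q(\widehat u^\top h)^2>\chi\right\}.
\]
Let $z\sim N(0,I_q/q)$ be independent of everything else, and let $\mathcal S'$ be the part of $\mathcal S$ on which $z^\top V_Tz\le f_0$ and $q(\widehat u^\top z)^2\le4$. Markov's inequality in $z$ gives $\PP(\mathcal S)\le2\PP(\mathcal S')$.

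We compare two laws of $h$, $z$, the seed, and $y$, with $g$ integrated out. The first is the true law $\PP$. The second law $\QQ$ is the same, except that $y$ is generated with $k=h+z$ in place of $h$. Under $\QQ$, the vector $h-z\sim N(0,2I/q)$ is independent of $k$, and therefore of $\widehat u$. On $\mathcal S'$, we have $\sqrt q\,|\widehat u^\top(h-z)|\ge\sqrt\chi-2\ge\sqrt\chi/2$. Thus,
\begin{equation}\label{QEq}
\QQ(\mathcal S')\le2e^{-\chi/16}=2e^{-D-2\theta}.
\end{equation}

To transfer this bound to $\PP$, let $\diff y'_t=\diff y_t-B'u_t\diff t$ and $S_t=\int_0^t\diff y'_s\,u_s^\top$. For $w\in\R^q$, average over $g$ the likelihood ratio of $B'+gw^\top$ against $B'$. By \eqref{LikEq}, the result is
\[
\mathcal L_t(w)=\Big(1+\frac{w^\top V_tw}p\Big)^{-p/2}\exp\Big(\frac{\|S_tw\|^2}{2(p+w^\top V_tw)}\Big).
\]
Ito's formula gives $\diff\mathcal L_t(w)=\mathcal L_t(w)\,m_t(w)^\top\diff y_t'$, where
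\[
m_t(w)=\widehat g_t(w)\,w^\top u_t,\qquad\widehat g_t(w)=\frac{S_tw}{p+w^\top V_tw}.
\]
By Girsanov's theorem, $\overline W_t=y'_t-\int_0^tm_s(h)\diff s$ is a $\PP$-Brownian motion in the filtration generated by $h$, $z$, and $\F_t$. With $\Delta_t=m_t(h)-m_t(k)$, we obtain
\begin{equation}\label{LREq}
\log\frac{\diff\PP}{\diff\QQ}=\log\frac{\mathcal L_T(h)}{\mathcal L_T(k)}=\int_0^T\Delta_t^\top\diff\overline W_t+\frac12\int_0^T\|\Delta_t\|^2\diff t .
\end{equation}

We now bound $\Delta$ under the true law, with $g$ restored. For $w\in\{h,z\}$,
\[
S_tw=g\,h^\top V_tw+\int_0^t(w^\top u_s)\,\diff W_s .
\]
The last integral is a $p$-dimensional Brownian motion run with the clock $w^\top V_tw$. For a standard $p$-dimensional Brownian motion $W'$, Doob's inequality applied to $\exp(\|W'_s\|^2/(4t))$ gives
\[
\PP\Big(\sup_{s\le t}\|W'_s\|>3\sqrt{pt}\Big)\le2^{p/2}e^{-9p/4}\le e^{-p}.
\]
The case $t=1/p$ also shows that $\PP(\|g\|>3)\le e^{-p}$. On $\mathcal S'$, we have $|h^\top V_tz|\le\sqrt{ff_0}$. Recall that $f\le p$ and $f_0\le4f$. So, on $\mathcal S'$ and outside an event of probability $3e^{-p}$, the following hold for all $t\le T$:
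\[
\|S_th\|\le6\sqrt{pf},\qquad\|S_tz\|\le6\sqrt{pf_0},\qquad|k^\top V_tk-h^\top V_th|\le4\sqrt{ff_0}.
\]
They imply $\|\widehat g_t(k)\|\le18\sqrt{f/p}$, and
\[
\|\widehat g_t(k)-\widehat g_t(h)\|\le\frac{\|S_tz\|}p+\frac{4\sqrt{ff_0}\,\|S_th\|}{p^2}\le30\sqrt{f_0/p}.
\]
Since $-\Delta_t=\widehat g_t(k)\,z^\top u_t+(\widehat g_t(k)-\widehat g_t(h))\,h^\top u_t$, the triangle inequality in $L^2[0,T]$ gives $\int_0^T\|\Delta_t\|^2\diff t\le D$.

The stochastic exponential of $\int\Delta_t^\top\diff\overline W_t$ has mean at most one. So, outside a further event of probability $e^{-\theta}$, the right side of \eqref{LREq} is at most $\int_0^T\|\Delta_t\|^2\diff t+\theta$. Combining these facts with \eqref{QEq}, we conclude that
\[
\PP(\mathcal S')\le3e^{-p}+e^{-\theta}+e^{D+\theta}\,\QQ(\mathcal S')\le6e^{-\theta}. \qedhere
\]
\end{proof}

\begin{lemm}\label{RiccLem}
Let $A,A'\in\mathcal A$ and $\|B\|,\|B'\|\le1$. Then $\|P\|\le1/2$ and $\|K_{A,B}\|\le1/2$. Every gain with $\|K'\|\le1/2$ satisfies $\|e^{(A+BK')t}\|\le e^{-t/2}$, so the state covariance under it, from a deterministic start, is at most $I$. If also $\rank B\le r$, then
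\[
\|K_{A',B'}-K_{A,B}\|_F\le\|B'-B\|_F+\sqrt r\,\|A'-A\| .
\]
\end{lemm}
\begin{proof}
By \eqref{RiccEq}, $P=\int_0^\infty e^{A^\top t}(I-PBB^\top P)e^{At}\diff t\preceq I/2$. The symmetric part of $A+BK'$ is at most $-I/2$, which gives the exponential bound.

Let $P'$ correspond to $A',B'$, and let $D,D'$ be the two optimal closed-loop matrices. Subtracting the Riccati equations, we get
\[
D'^\top(P'-P)+(P'-P)D=-P'(A'-A)-(A'-A)^\top P+P'(B'B'^\top-BB^\top)P .
\]
The inverse of the map on the left is $X\mapsto-\int_0^\infty e^{D'^\top t}Xe^{Dt}\diff t$, which does not increase either matrix norm. So $P'-P=X_1+X_2$, where $\|X_1\|\le\|A'-A\|$ and $\|X_2\|_F\le\|B'-B\|_F/2$. The claim follows from $\|B\|_F\le\sqrt r$ and
\[
K_{A,B}-K_{A',B'}=(B'-B)^\top P'+B^\top(X_1+X_2).\qedhere
\]
\end{proof}

\begin{lemm}\label{MomentLem}
Under Assumption~\ref{ClassAssump}, Algorithm~\ref{algo2} satisfies $\sup_t\E\|x_t\|^4\lesssim p^2$.
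\end{lemm}
\begin{proof}
Let $\phi_t=\E\|x_t\|^4$. Outside the probes, $x_t^\top(Ax_t+Bu_t)\le-\|x_t\|^2/2$. So Ito's formula gives
\[
\dot\phi_t\le-2\phi_t+(2p+4)\E\|x_t\|^2\le-\phi_t+9p^2 .
\]
During the $n$-th probe, the input moves the state by at most $\sqrt{\En_n/\tau_n}\le\sqrt p$. The contribution of the noise has $L^4$ norm at most $3^{1/4}\sqrt{p/\tau_n}\le\sqrt p$. Hence, $\phi_t^{1/4}$ increases by at most $2\sqrt p$ during a probe. Probes are at least two units of time apart. So the values $a_n$ of $\phi_t^{1/4}$ at their starting times satisfy $a_0\le\sqrt{3p}$ and $a_{n+1}\le e^{-1/2}(a_n+2\sqrt p)+\sqrt{3p}$, which proves the claim.
\end{proof}

\begin{lemm}\label{ALem}
Under Assumption~\ref{ClassAssump}, Algorithm~\ref{algo2} satisfies $\E\|A_n-A\|^2\lesssim p/\ell_n$.
\end{lemm}
\begin{proof}
Write $s=\tau_n$ and $\ell=\ell_n\ge p$. Let $X=\int_{\mathcal I_n}x_tx_t^\top\diff t$, $M=\int_{\mathcal I_n}\diff W_t\,x_t^\top$, and $\zeta=(\|x_s\|^2+\|x_{s+\ell}\|^2)/2$. By Lemma~\ref{MomentLem}, $\E\zeta^2\lesssim p^2$. The solution of $A\Sigma+\Sigma A^\top+I=0$ satisfies $I/4\preceq\Sigma\preceq I/2$. Ito's formula gives
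\[
A(X-\ell\Sigma)+(X-\ell\Sigma)A^\top=x_{s+\ell}x_{s+\ell}^\top-x_sx_s^\top-M-M^\top,
\]
and so $\|X-\ell\Sigma\|\le\zeta+\|M\|$. By the definition of $A_n$, we have $\|(A_n-A)X\|\le2\|M\|$ and $\|A_n-A\|\le4$. Therefore,
\begin{equation}\label{AErrEq}
\frac\ell4\|A_n-A\|\le\|(A_n-A)\ell\Sigma\|\le6\|M\|+4\zeta .
\end{equation}

Let $\lambda=\frac12\sqrt{p/\ell}\le\frac12$. For unit vectors $v,w$, the exponential of $\lambda v^\top Mw-\lambda^2w^\top Xw/2$ has mean at most one. Let $\Theta$ be the positive part of the maximum of these exponents over the set in (F3). Then $\E e^\Theta\le1+81^p$, and so $\E\Theta^2\lesssim p^2$. Moreover,
\[
\|M\|\le2\Theta/\lambda+\lambda\|X\|\le2\Theta/\lambda+\lambda\left(\ell/2+\zeta+\|M\|\right).
\]
Thus, $\|M\|\le4\Theta/\lambda+\lambda\ell+\zeta$, and $\E\|M\|^2\lesssim p\ell$. Substituting in \eqref{AErrEq} completes the proof.
\end{proof}

\end{document}
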